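# No Decidable Condition Captures the Polynomial Datalog-First Chase, Even up to Conservative Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Because chase termination is undecidable, applications rely on sufficient conditions, most of which guarantee polynomial time. One may hope for a final condition of this kind, which accepts at least a rewriting of every constraint set with a polynomial chase. We prove that there is none for the Datalog-first or the breadth-first chase. Here a rewriting may use auxiliary relations and equalities, but must imply the same tuple generating dependencies over the original schema. For every decidable condition that guarantees termination in polynomial or even exponential time, we construct a set that is polynomial under both strategies and has no accepted rewriting. A second set with no accepted rewriting terminates in $n^{O(\log n)}$ steps in every order. More generally, every recursively enumerable class with uniformly decidable implication that contains rewritings of all polynomial sets has a member with coNP-hard data complexity and at least doubly exponential universal plans. Conversely, there is such a class, not itself a termination condition, that stays within coNP and doubly exponential plans.

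## 1 Introduction

The chase repairs an instance that violates a set of constraints by adding facts and equating values. It is the standard tool for the implication problem [3], for data exchange [11], and for Semantic Query Optimization (SQO), where it turns a conjunctive query into a universal plan [10]. Whether it terminates is undecidable, both for a given instance [9] and for all instances [12].

Meier, Schmidt and Lausen [18] pursue two responses. The static one is *inductive restriction*, a decidable test designed to guarantee a polynomial chase, which they put forward as the most general test then known. The dynamic one is a monitor that watches the run and aborts it. Many further static conditions have followed, e.g. [17, 7, 5, 13].

We ask whether this line of work can be finished. Undecidability alone does not rule this out. Polynomial running time is undecidable for programs, too, and yet every polynomial-time program is equivalent to one with a built-in clock. The corresponding hope for the chase is to build the monitor into the constraints, so that a single static test suffices. We make two contributions.

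**No complete termination condition.** Call a set of tuple generating dependencies (TGDs) *polynomial* if, on every instance, all fair chase sequences are finite and all Datalog-first and breadth-first sequences have polynomial length. A *rewriting* of $\Sigma$ is a constraint set, possibly with auxiliary relations, that implies the same TGDs over the schema of $\Sigma$. This is the equivalence that SQO needs, since it says that the same query containments hold.

Take any semi-decidable condition which guarantees that, on each instance, some chase sequence terminates within exponentially many steps. We compute a polynomial set of which it accepts no rewriting. In particular, if ZFC is arithmetically sound, then some polynomial set has no rewriting for which ZFC proves even an exponential bound. An external step counter handles every polynomial set, so run-time control achieves something that no static test can, even after rewriting.

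**The price of completeness.** The obstacle is not specific to termination conditions. Consider any recursively enumerable class of constraint sets on which implication is uniformly decidable. If it contains a rewriting of every polynomial set, then one of its members has coNP-hard data complexity and needs universal plans of size $2^{2^{n^\varepsilon}}$. We also construct such a class with data complexity in coNP and plans of size $2^{2^{O(n)}}$. Its members do not have a terminating chase on their auxiliary relations.

Two restrictions should be noted. First, the bound stated in [18] concerns every chase order. For that notion we obtain uncovered sets with chase length $n^{O(\log n)}$, and we leave open whether this can be made polynomial. Second, a rewriting has to constrain the original relations. If it may deliver its result in a separate copy of the schema, then a complete class with polynomial data complexity exists, as we also show.

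**Structure.** Section 2 fixes notation, and Section 3 presents the constraint behind the lower bounds. Section 4 contains the construction and the main theorem, and Section 5 the upper bounds. All proofs are in the appendix.

## 2 Preliminaries

**Databases.** A *schema* is a finite set of relation symbols. A *structure* is a set of facts, and an *instance* is a finite structure. We write $dom(I)$ for the set of values in $I$ and $\|I\|$ for their number. As is usual when queries are chased, we treat all values as labeled nulls. Homomorphisms may therefore move every value unless we say otherwise.

**Constraints.** A TGD has the form $\phi(\bar x)\to\exists\bar y\,\psi(\bar x,\bar y)$, where $\phi$ and $\psi$ are conjunctions of relational atoms and all of $\bar x$ occur in $\phi$. It is *full* if $\bar y$ is empty. An equality generating dependency (EGD) has the form $\phi(\bar x)\to x_i=x_j$. Constraints contain no constants, and constraint sets are finite unless stated otherwise. Implication, written $\models$, refers to all structures.

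For instances $I\subseteq J$, let $tgd(I,J)$ be the TGD with body $I$ and head $J$, with values read as variables. Every TGD is equivalent to one of this form. *Answering* a fixed Boolean conjunctive query $q$ under a fixed $\Sigma$ means deciding, given $I$, whether $\Sigma\models I\to q$.

**Chase.** We use the standard chase, which applies a constraint only to a match of its body that violates it. A chase sequence *terminates* if it ends in a model of the constraints. It is

- *fair* if every match is eventually satisfied;
- *Datalog-first* if non-full TGDs are applied only when all full TGDs hold;
- *breadth-first* if it proceeds in rounds, each of which goes through the matches present at its start, in any order, and applies those that are still violated.

We use two standard facts [3, 9, 11]. If a chase of $I$ with $\Sigma$ terminates in $K$, with induced homomorphism $\eta:I\to K$, then

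$$\Sigma\models tgd(I,J)\iff \eta\text{ extends to a homomorphism }J\to K. \tag{1}$$

If $\Sigma$ consists of TGDs, then the union $N$ of a fair chase sequence from $I$ is a model of $\Sigma$, and $\Sigma\models tgd(I,J)$ for every instance $J$ with $I\subseteq J\subseteq N$.

## 3 A Motivating Example

Suppose that values denote sets and facts record Boolean relationships between them. For every relation on $\{0,1\}$ of arity one to four we take a *Boolean* relation symbol. We write its atoms as formulas in brackets, such as $[z=x\wedge a]$ or $[x\le y]$. The full and the empty unary relation are written $\mathrm{Bool}$ and $\bot$.

Let $\mathbf 2$ be the instance on $\{0,1\}$ that interprets each symbol by its relation. Let $\Sigma_B$ consist of all full TGDs over these symbols that have at most six variables and hold in $\mathbf 2$. Up to renaming, this set is finite. It carries out every propositional inference between Boolean facts that involves at most six values.

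If we demand that $x\wedge a$ and $x\vee a$ always exist, the chase generates doubly exponentially many values. Let us demand this only when many approximations of the result are present. For $\circ\in\{\wedge,\vee\}$, a *ladder of length $L$ for $x\circ a$* consists of values $m_0,\dots,m_L,w_1,\dots,w_L$ with the facts

$$
\begin{aligned}
&[m_{j-1}\le m_j] &&\text{for } 1\le j\le L,\\
&[m_j=0\Rightarrow w_i=x\circ a] &&\text{for } i\le j,\\
&[m_j=1\Rightarrow w_i=x\circ a] &&\text{for } i>j.
\end{aligned}
$$

Thus $w_i$ is correct outside the set difference of $m_i$ and $m_{i-1}$. Let $\Lambda_L$ consist of $\Sigma_B$ and the two TGDs

$$\text{ladder of length $L$ for $x\circ a$}\ \to\ \exists z\,[z=x\circ a].$$

These are partial versions of the near-unanimity operations of universal algebra [2].

On an instance with at most $L$ values, the two TGDs add nothing to $\Sigma_B$. Indeed, $m_i=m_j$ for some $i<j$, so $\Sigma_B$ derives $[m_{i+1}\le m_i]$ and then $[w_{i+1}=x\circ a]$. On suitable large instances, however, each new value serves as an approximation of further ones, and the doubly exponential growth returns.

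Constraints cannot abort this growth as a monitor would. They can only end it by making the ladder TGDs true, for instance by equating values. We will see that they cannot do so without losing the model $\mathbf 2$, that is, without implying the TGD

$$\gamma:\quad \mathbf 2\to\exists x\,\bot(x),$$

whose body is the instance $\mathbf 2$ with its two values read as variables. Note that $\gamma$ does not depend on $L$. In the next section, $L$ will be determined by the halting run of a machine.

## 4 Limits of Static Termination Conditions

Several limits of constraint languages are known. Krötzsch, Marx and Rudolph [15] show that the polynomial standard chase expresses queries beyond Datalog, and hence beyond all conditions that guarantee termination of the Skolem chase. This leaves room for better conditions. Bourgaux et al. [4] show by diagonalization that no semi-decidable class of terminating sets expresses all Boolean queries of terminating sets. Their notion of equivalence is more liberal than ours, but the diagonal query comes with no time bound. Zhang et al. [22] show that there is no most expressive tractable language for ontology-mediated query answering. Their diagonal ontology counts database elements and is not definable by TGDs. Our counterexamples, in contrast, must themselves be TGDs with a fast chase.

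**Rewritings and effective classes.** We first make the question precise.

**Definition 1.** A set $\Sigma$ of TGDs is *polynomial* if there is a polynomial $Q$ such that, for every instance $I$ over its schema, all fair chase sequences are finite and all Datalog-first and all breadth-first sequences have length at most $Q(\|I\|)$. It is *quasi-polynomial in every order* if all chase sequences, fair or not, have length $\|I\|^{O(\log\|I\|)}$. $\Box$

**Definition 2.** A *specification* is a pair $(\Sigma',\mathcal R)$ of a set of TGDs and EGDs and a schema. Symbols outside $\mathcal R$ are *auxiliary*.

- It is a *rewriting* of a set $\Sigma$ with schema $\mathcal R$ if $\Sigma$ and $\Sigma'$ imply the same TGDs over $\mathcal R$.
- A *universal plan* of an $\mathcal R$-instance $I$ is an $\mathcal R$-instance $U\supseteq I$ such that, for all $\mathcal R$-instances $J\supseteq I$, we have $\Sigma'\models tgd(I,J)$ iff some homomorphism $J\to U$ fixes $dom(I)$. $\Box$

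Rewritings are thus conservative extensions with respect to conjunctive queries (cf. [14]). Whenever $\eta:I\to K$ satisfies (1) for $\Sigma'$ and all $\mathcal R$-instances $J\supseteq I$, there is a universal plan with at most $\|I\|+\|K\|$ values. To obtain it, map the disjoint union of $dom(I)$ and $dom(K)$ to $K$ by $\eta$ and the identity, and take all $\mathcal R$-facts whose image lies in $K$. Lower bounds on plans therefore apply to every terminating chase sequence.

**Definition 3.** A class of specifications is *effective* if it is recursively enumerable and one algorithm decides $\Sigma'\models\sigma$ for all members $(\Sigma',\mathcal R)$ and all TGDs $\sigma$ over $\mathcal R$. It *covers* $\Sigma$ if it contains a rewriting of $\Sigma$. $\Box$

**Example 1.** Suppose that a semi-decidable condition guarantees a terminating chase sequence on every instance. The accepted sets, paired with arbitrary schemas, form an effective class: search for a terminating sequence and apply (1). $\Box$

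**Definition 4.** A specification $(\Sigma',\mathcal R)$ is *explosive* if

- (a) for some $\varepsilon>0$ there are arbitrarily large $\mathcal R$-instances $I$ that have no universal plan with fewer than $2^{2^{\|I\|^\varepsilon}}$ values, and
- (b) answering some fixed one-atom query on $\mathcal R$-instances is coNP-hard. $\Box$

Our first lemma confirms what was announced in Section 3.

**Lemma 1.** Let $L\ge3$ and let $\mathcal R$ contain the Boolean symbols. If $\Sigma'\models\Lambda_L$ and $\Sigma'\not\models\gamma$, then $(\Sigma',\mathcal R)$ is explosive. $\Box$

**Constraints that wait for a machine.** Let $M$ be a deterministic two-counter machine that starts with both counters zero. The set of such machines that do not halt is not recursively enumerable [19]. Figure 1 defines two sets of TGDs, $\Sigma^{p}_M$ and $\Sigma^{q}_M$.

Each rule is taken for all $\circ\in\{\wedge,\vee\}$ and $\beta\in\{0,1\}$. We use two abbreviations.

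- $\mathrm{Done}(r)$ stands for $\mathrm{Ok}_0(r,y,z),\mathrm{Ok}_1(r,y,z)$ with fresh variables $y,z$, which are existentially quantified when they occur in a head.
- $\mathrm{Next}(r,s,s')$ stands for $\mathrm{Next}_\beta(r,s,y,s')$ with a fresh variable $y$.

---

**Both sets** contain $\Sigma_B$ and

$$
\begin{aligned}
\alpha_1:\ &\mathrm{Bool}(x),\mathrm{Bool}(a)\to\exists r\ \mathrm{Job}_\circ(x,a,r)\\
\alpha_2:\ &\mathrm{Job}_\circ(x,a,r),[m=\beta\Rightarrow w=x\circ a]\to\mathrm{Ok}_\beta(r,w,m)\\
\alpha_3:\ &\mathrm{Job}_\circ(x,a,r),\mathrm{Ok}_0(r,w,m),\mathrm{Ok}_1(r,w,m)\to[w=x\circ a]\\
\alpha_4:\ &\mathrm{Ask}_\beta(r,t,m,r)\to\exists t'\ \mathrm{Ask}_\beta(r,t,m,t'),\mathrm{Done}(t')\\
\alpha_5:\ &\mathrm{Ask}_\beta(r,t,m,t'),\mathrm{Done}(t')\to\mathrm{Next}_\beta(r,t,m,t')\\
\alpha_6:\ &\mathrm{Job}_\circ(x,a,r)\to\mathrm{Conf}_{start}(r,r,r)\\
\alpha_7:\ &\mathrm{Conf}_{halt}(r,s,t)\to\mathrm{Done}(r)
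\end{aligned}
$$

If state $q$ increments the first counter and moves to $q'$, they contain

$$\mathrm{Conf}_q(r,s,t),\mathrm{Next}(r,s,s')\to\mathrm{Conf}_{q'}(r,s',t).$$

If $q$ moves to $q'$ when that counter is zero, and otherwise decrements it and moves to $q''$, they contain

$$
\begin{aligned}
&\mathrm{Conf}_q(r,r,t)\to\mathrm{Conf}_{q'}(r,r,t),\\
&\mathrm{Conf}_q(r,s',t),\mathrm{Next}(r,s,s')\to\mathrm{Conf}_{q''}(r,s,t).
\end{aligned}
$$

The second counter is treated in the same way in the last argument.

**The set $\Sigma^p_M$** also contains

$$
\begin{aligned}
\pi_1:\ &\mathrm{Job}_\circ(x,a,r),\mathrm{Bool}(m)\to\mathrm{At}(r,r,m)\\
\pi_2:\ &\mathrm{At}(r,t,m)\to\mathrm{Ask}_0(r,t,r,r)\\
\pi_3:\ &\mathrm{At}(r,t,m),\mathrm{Next}_0(r,t,r,t'),\mathrm{Ok}_1(r,w,m),[m\le m'],\mathrm{Ok}_0(r,w,m')\to\mathrm{At}(r,t',m')\\
\pi_4:\ &\mathrm{Ok}_1(r,w,m),[m'\le m]\to\mathrm{Ok}_1(r,w,m')
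\end{aligned}
$$

**The set $\Sigma^q_M$** instead contains

$$
\begin{aligned}
\kappa_1:\ &\mathrm{Job}_\circ(x,a,r),\mathrm{Bool}(w)\to\mathrm{Good}(r,r,w)\\
\kappa_2:\ &\mathrm{Good}(r,t,w),\mathrm{Next}_\beta(r,t,m,t'),\mathrm{Ok}_\beta(r,w,m)\to\mathrm{Good}(r,t',w)\\
\kappa_3:\ &\mathrm{Good}(r,t,w),\mathrm{Good}(r,u,w')\to\mathrm{Tall}(r,t,t,u)\\
\kappa_4:\ &\mathrm{Next}(r,s,s'),\mathrm{Next}_0(r,u,m,u_0),\mathrm{Next}_1(r,u,m,u_1),\\
&\qquad\mathrm{Tall}(r,t,s',u_0),\mathrm{Tall}(r,t,s',u_1)\to\mathrm{Tall}(r,t,s,u)\\
\kappa_5:\ &\mathrm{Good}(r,t,w)\to\mathrm{Up}(r,t,t)\\
\kappa_6:\ &\mathrm{Up}(r,t,s'),\mathrm{Tall}(r,t,s',s'),\mathrm{Next}(r,s,s')\to\mathrm{Up}(r,t,s)\\
\kappa_7:\ &\mathrm{Up}(r,t,r),\mathrm{Bool}(m)\to\mathrm{Ask}_\beta(r,t,m,r)
\end{aligned}
$$

**Fig. 1.** The constraint sets of a machine $M$.

---

Informally, $\alpha_1$ opens a job $r$ for computing $x\circ a$. The fact $\mathrm{Ok}_\beta(r,w,m)$ says that $w$ is correct wherever $m=\beta$, so $\mathrm{Done}(r)$ says that the result exists. Each job owns a clock, which is a tree of nulls with root $r$. The machine runs on this tree, with depths as counter values. If it halts, $\alpha_7$ creates the result.

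The clock grows only as far as approximations of the result are available. In $\Sigma^p_M$ it follows a chain of approximations, and in $\Sigma^q_M$ a complete decision tree. If it grows too far, some value repeats, and this shows that the result was there already. From then on, $\alpha_4$ is satisfied by $t'=r$ and the clock stops.

Stopping a simulation when a cycle appears in the data is an idea of [15], which builds on a query of Dawar and Kreutzer [8]. The logarithmic bound on the decision trees is the counting argument known from Littlestone's mistake trees [16].

**Lemma 2.** Neither $\Sigma^p_M$ nor $\Sigma^q_M$ implies $\gamma$. If $M$ halts, both imply $\Lambda_L$ for some $L\ge3$. $\Box$

**Lemma 3.** If $M$ does not halt, then $\Sigma^p_M$ is polynomial and $\Sigma^q_M$ is quasi-polynomial in every order. $\Box$

Lemma 3 holds for all instances, including those that already contain arbitrary jobs, clocks and halting configurations. Together, the three lemmas give our main result.

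**Theorem 1.** Let $\mathcal C$ be an effective class that covers all polynomial sets, or covers all sets that are quasi-polynomial in every order. Then $\mathcal C$ has an explosive member. $\Box$

Say that $\Sigma'$ has an *exponential guarantee* if there is a polynomial $Q$ such that every instance $I$ has some terminating chase sequence of length at most $2^{Q(\|I\|)}$.

**Corollary 1.** Given a semi-decidable condition that accepts only sets with an exponential guarantee, one can compute a polynomial set and a set that is quasi-polynomial in every order, neither of which has an accepted rewriting. Unless P = NP, such uncovered sets can also be computed for every effective class whose members have polynomial data complexity for query answering. $\Box$

**Corollary 2.** Assume that ZFC proves only true arithmetical statements. Then there is a polynomial set $\Sigma$ such that ZFC proves an exponential guarantee for no rewriting of $\Sigma$. $\Box$

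## 5 Complete Classes

**Matching upper bounds.** We now show that, for effective classes, coNP and doubly exponential size are also enough. The tool is a version for TGDs of the theorem of Kleene and of Craig and Vaught [6] on finite axiomatizability with additional predicates. Closely related encodings by TGDs appear in [20, 21].

**Lemma 4.** From a schema $\mathcal R$ and an algorithm that enumerates a possibly infinite set $\Gamma$ of TGDs over $\mathcal R$, one can compute a finite set $\Gamma^*$ of TGDs that implies the same TGDs over $\mathcal R$ as $\Gamma$. $\Box$

We let $\Gamma$ agree with $\Sigma$ until an instance with too long a chase is found. At that point, we add all TGDs that hold in the chase results of the smaller instances.

**Theorem 2.** There is a decidable, effective class that covers all polynomial sets, such that every member has universal plans with $2^{2^{O(\|I\|)}}$ values and query answering in coNP in data complexity. $\Box$

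The sets $\Gamma^*$ generate infinitely many auxiliary values, so this class is not a termination condition. We do not know whether a termination condition with a doubly exponential guarantee can cover all polynomial sets.

**Separate output relations.** Theorem 1 uses that constraints also apply to the facts they generate. Our last result shows that this is essential. A hat denotes the copy of a schema or an instance over fresh relation symbols.

**Proposition 1.** There is an effective class with the following two properties. Each member has universal plans computable in polynomial time. For every polynomial $\Sigma$ with schema $\mathcal R$, some member $(\Sigma',\mathcal R\cup\hat{\mathcal R})$ satisfies, for all $\mathcal R$-instances $I\subseteq J$,

$$\Sigma\models tgd(I,J)\iff\Sigma'\models tgd(I,I\cup\hat J).\qquad\Box$$

## References

1. H. Andréka and I. Németi. The Generalised Completeness of Horn Predicate-Logic as a Programming Language. *Acta Cybernetica*, 4, 1978.
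2. K. A. Baker and A. F. Pixley. Polynomial Interpolation and the Chinese Remainder Theorem for Algebraic Systems. *Math. Z.*, 143, 1975.
3. C. Beeri and M. Y. Vardi. A Proof Procedure for Data Dependencies. *J. ACM*, 31(4), 1984.
4. C. Bourgaux, D. Carral, M. Krötzsch, S. Rudolph, and M. Thomazo. Capturing Homomorphism-Closed Decidable Queries with Existential Rules. In *KR*, 2021.
5. D. Carral, I. Dragoste, and M. Krötzsch. Restricted Chase (Non)Termination for Existential Rules with Disjunctions. In *IJCAI*, 2017.
6. W. Craig and R. L. Vaught. Finite Axiomatizability Using Additional Predicates. *J. Symb. Log.*, 23(3), 1958.
7. B. Cuenca Grau et al. Acyclicity Notions for Existential Rules and Their Application to Query Answering in Ontologies. *JAIR*, 47, 2013.
8. A. Dawar and S. Kreutzer. On Datalog vs. LFP. In *ICALP*, 2008.
9. A. Deutsch, A. Nash, and J. Remmel. The Chase Revisited. In *PODS*, 2008.
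10. A. Deutsch, L. Popa, and V. Tannen. Query Reformulation with Constraints. *SIGMOD Record*, 35(1), 2006.
11. R. Fagin, P. G. Kolaitis, R. J. Miller, and L. Popa. Data Exchange: Semantics and Query Answering. *Theor. Comput. Sci.*, 336(1), 2005.
12. T. Gogacz and J. Marcinkowski. All-Instances Termination of Chase is Undecidable. In *ICALP*, 2014.
13. P. Hanisch and M. Krötzsch. Chase Termination Beyond Polynomial Time. In *PODS*, 2024.
14. J. C. Jung, C. Lutz, and J. Marcinkowski. Conservative Extensions for Existential Rules. In *KR*, 2022.
15. M. Krötzsch, M. Marx, and S. Rudolph. The Power of the Terminating Chase. In *ICDT*, 2019.
16. N. Littlestone. Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm. *Machine Learning*, 2, 1988.
17. B. Marnette. Generalized Schema-Mappings: From Termination to Tractability. In *PODS*, 2009.
18. M. Meier, M. Schmidt, and G. Lausen. Stop the Chase. arXiv, January 2009.
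19. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
20. S. Rudolph and M. Thomazo. Characterization of the Expressivity of Existential Rule Queries. In *IJCAI*, 2015.
21. H. Zhang. Characterizing the Program Expressive Power of Existential Rule Languages. arXiv:2112.08136.
22. H. Zhang, Y. Zhang, J.-H. You, Z. Feng, and G. Jiang. Towards Universal Languages for Tractable Ontology Mediated Query Answering. In *AAAI*, 2020.

# APPENDIX

## A Proof of Lemma 1

Every inference between Boolean facts in this proof involves at most six values, and is therefore carried out by $\Sigma_B$.

**Systems.** Let $N\models\Lambda_L$, and let $A$ be a finite family of values of $N$. Repetitions are allowed, and subsets of $A$ are sets of indices. A *$\wedge$-system of height $p$* on $A$ consists of values $z_F$, for $F\subseteq A$ with $|F|\le p$, such that $N$ contains

$$[z_\emptyset=1]\quad\text{and}\quad[z_F=z_{F-b}\wedge b]\ \text{ for all }b\in F.$$

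It is *complete* if $z_F$ is defined for all $F\subseteq A$. A $\vee$-system is defined dually. For a $\wedge$-system, $N$ also contains $[z_F\le b]$ for $b\in F$ and $[z_F\le z_G]$ for $G\subseteq F$. Induction on $|F|$ further shows, for values $u,v$ that occur in Boolean facts:

$$\text{if }[u\le b\vee v]\in N\text{ for all }b\in F,\text{ then }[u\le z_F\vee v]\in N. \tag{2}$$

*Claim.* Every system of height $L$ extends to a complete one.

Exchanging $0$ and $1$ maps $\Lambda_L$ to itself, once ladders are indexed in reverse. So it suffices to treat $\wedge$-systems. Let $|F|>L$, and suppose that all proper subsets of $F$ have been handled. Choose distinct $a,b_1,\dots,b_L\in F$ and put

$$x=z_{F-a},\qquad w_i=z_{F-b_i},\qquad x_i=z_{F-a-b_i},\qquad m_j=z_{\{b_{j+1},\dots,b_L\}}.$$

Then $N$ contains $[m_{j-1}\le m_j]$, $[x=x_i\wedge b_i]$ and $[w_i=x_i\wedge a]$.

- For $i>j$ it contains $[m_j\le b_i]$, and hence $[m_j=1\Rightarrow w_i=x\wedge a]$.
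- For $i\le j$ it contains $[x_i\le m_j]$, and hence $[m_j=0\Rightarrow w_i=x\wedge a]$.

This is a ladder, so there is a value $z_F$ with $[z_F=x\wedge a]$. For any other $b\in F$, the facts $[x=z_{F-a-b}\wedge b]$ and $[z_{F-b}=z_{F-a-b}\wedge a]$ then yield $[z_F=z_{F-b}\wedge b]$. This proves the claim.

**The instances.** Let $k\ge1$. The values of $I_k$ are the functions $\{0,1\}^k\to\{0,1\}$ that depend on at most $L^2$ variables. Its facts are all Boolean atoms over these values that are true at every $\omega\in\{0,1\}^k$. Thus $k\le\|I_k\|=O(k^{L^2})$, the instance can be built in time polynomial in $k$, and evaluation at $\omega$ is a homomorphism $h_\omega:I_k\to\mathbf 2$.

Let $A$ be the set of disjunctions of at most $L$ literals, including the empty disjunction $0$. The conjunctions of at most $L$ members of $A$ are values of $I_k$ and form a $\wedge$-system of height $L$. In every model of $\Lambda_L$ that contains $I_k$, it extends to a complete system $(z_F)$.

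**Part (a).** Let $N$ be the union of a fair chase of $I_k$ with $\Lambda_L$. For $X\subseteq\{0,1\}^k$ with $|X|\le L$, define

$$F(X)=\Big\{\bigvee_{\omega\in X}\ell_\omega\ \Big|\ \text{each }\ell_\omega\text{ is a literal true at }\omega\Big\},\qquad y_X=z_{F(X)},\qquad e_\omega=y_{\{\omega\}}.$$

We show that the $y_X$ form a $\vee$-system of height $L$ on the family $(e_\omega)$. As $F(\emptyset)=\{0\}$, we have $[y_\emptyset=0]$. Let $\omega\in X$, and write $F=F(X)$, $G=F(X-\omega)$ and $H=F(\{\omega\})$. Then $F=\{g\vee h\mid g\in G,\ h\in H\}$, and for each such function $c=g\vee h$ the fact $[c=g\vee h]$ is in $I_k$.

- From $[z_F\le c]$ we get $[z_F\le g\vee h]$ for all $g\in G$ and $h\in H$. Applying (2) to $G$ and then to $H$ gives $[z_F\le z_G\vee z_H]$.
- From $[z_G\le g]$ we get $[z_G\le c]$ for all $c\in F$. So (2) with $v=0$ gives $[z_G\le z_F]$. Likewise we get $[z_H\le z_F]$.

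Hence $[y_X=y_{X-\omega}\vee e_\omega]\in N$. By the claim, the system extends to values $y_X$ for all $X\subseteq\{0,1\}^k$.

Let $J$ consist of $I_k$ and the defining facts of the two complete systems. Then $\Lambda_L$, and therefore $\Sigma'$, implies $tgd(I_k,J)$. Let $U$ be a universal plan of $I_k$. By definition, some homomorphism $\mu:J\to U$ fixes $dom(I_k)$, and $\Sigma'\models tgd(I_k,U)$.

Since $\Sigma'\not\models\gamma$, there are a model $N_0$ of $\Sigma'$ without $\bot$-facts and a homomorphism $f:\mathbf 2\to N_0$. For each $\omega$, the map $f\circ h_\omega$ extends to a homomorphism $f_\omega:U\to N_0$. Say that a value $v$ of $J$ *evaluates to $\beta$ at $\omega$* if $N_0$ contains the unary fact $[f_\omega(\mu(v))=\beta]$. As $N_0$ satisfies $\Sigma_B$ and has no $\bot$-fact, no value evaluates to both $0$ and $1$.

Each $c\in A$ evaluates to $c(\omega)$. By induction along the first system, $z_F$ evaluates to $\bigwedge_{c\in F}c(\omega)$. In particular, $e_{\omega'}$ evaluates to $1$ if $\omega'=\omega$ and to $0$ otherwise. By induction along the second system, $y_X$ evaluates to $1$ if $\omega\in X$ and to $0$ otherwise.

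The $2^{2^k}$ values $\mu(y_X)$ are therefore pairwise distinct. For $\varepsilon=1/(L^2+1)$ and large $k$ we have $k\ge\|I_k\|^\varepsilon$, which proves (a).

**Part (b).** Let $\varphi$ be a 3-CNF in $k$ variables. Obtain $I_\varphi$ from $I_k$ by adding $[c=1]$ for each clause $c$ of $\varphi$. We show that $\Sigma'\models I_\varphi\to\exists x\,\bot(x)$ iff $\varphi$ is unsatisfiable.

If $\omega$ satisfies $\varphi$, then $f\circ h_\omega$ maps $I_\varphi$ to $N_0$, so the implication fails.

Now let $\varphi$ be unsatisfiable, and consider the complete system $(z_F)$ in the union of a fair chase of $I_\varphi$ with $\Lambda_L$. By descending induction on $j$, we derive $[z_F=0]$ for each set $F$ of literals that describes an assignment to the first $j$ variables.

For $j=k$, the set $F$ contains the complements $\ell_1,\ell_2,\ell_3$ of the literals of some clause $c$. The facts $[c=\neg(\ell_1\wedge\ell_2\wedge\ell_3)]$, $[c=1]$ and $[z_F\le\ell_i]$ give $[z_F=0]$. For $j<k$, let $\ell,\ell'$ be the two literals of variable $j+1$. We have $[\ell\ne\ell']$, $[z_{F\cup\{\ell\}}=z_F\wedge\ell]$ and $[z_{F\cup\{\ell'\}}=z_F\wedge\ell']$, so the induction hypothesis gives $[z_F=0]$.

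Finally, $[z_\emptyset=0]$ and $[z_\emptyset=1]$ yield $\bot(z_\emptyset)$. $\Box$

## B Proof of Lemma 2

Expand $\mathbf 2$ as follows. Let $\mathrm{Job}_\circ(x,a,r)$ hold iff $r=x\circ a$. Let $\mathrm{Ok}_\beta(r,w,m)$ hold iff $m\neq\beta$ or $w=r$. Let all other non-Boolean relations contain all tuples. Then $\mathrm{Done}(r)$ always holds, and $\alpha_1,\alpha_2,\alpha_3,\pi_4$ are true by these definitions. The heads of all remaining rules outside $\Sigma_B$ are always satisfied. So this is a model of both sets, and it violates $\gamma$.

Suppose that $M$ halts. Let $T\ge2$ bound its counter values, and put $L=2^T$. Consider a model of either set that contains a ladder of length $L$ for $x\circ a$. By $\Sigma_B$, $\alpha_1$ and $\alpha_2$, it contains $\mathrm{Job}_\circ(x,a,r)$ for some $r$, together with

$$\mathrm{Ok}_0(r,w_i,m_j)\ \text{ for } i\le j,\qquad \mathrm{Ok}_1(r,w_i,m_j)\ \text{ for } i>j.$$

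It suffices to find values $r=t_0,t_1,\dots,t_T$ with $\mathrm{Next}(r,t_j,t_{j+1})$ for $j<T$. The machine rules then give $\mathrm{Conf}_q(r,t_i,t_j)$ for each configuration $(q,i,j)$ of the run. Rules $\alpha_7$ and $\alpha_3$ supply a value $z$ with $[z=x\circ a]$.

**The set $\Sigma^p_M$.** Rule $\pi_1$ gives $\mathrm{At}(r,t_0,m_0)$. From $\mathrm{At}(r,t_j,m_j)$, the rules $\pi_2,\alpha_4,\alpha_5$ give $t_{j+1}$. Rule $\pi_3$ with $w=w_{j+1}$ then gives $\mathrm{At}(r,t_{j+1},m_{j+1})$.

**The set $\Sigma^q_M$.** Halve $\{1,\dots,L\}$ repeatedly to obtain a complete binary tree of intervals of height $T$. Level by level, we choose for each interval $S$ a value $t_S$ such that

- $\mathrm{Good}(r,t_S,w_i)$ holds for all $i\in S$, and
- if $S$ has lower half $S_0$ and upper half $S_1$, and $j=\max S_0$, then $\mathrm{Next}_\beta(r,t_S,m_j,t_{S_\beta})$ holds for both $\beta$.

The root receives $r$, by $\kappa_1$. Suppose that levels $0,\dots,d$ have been chosen, where $d<T$, and let $t=t_S$ lie on level $d$. By $\kappa_3$, $\kappa_4$ and descending induction on $e\le d$, the fact $\mathrm{Tall}(r,t,s,u)$ holds whenever $s$ is the value of the ancestor of $S$ on level $e$ and $u$ is any value on level $e$. So $\kappa_5$ and $\kappa_6$ give $\mathrm{Up}(r,t,r)$. Now $\kappa_7,\alpha_4,\alpha_5$ give $t_{S_0}$ and $t_{S_1}$, and $\kappa_2$ gives their Good-facts. Any branch of the tree provides $t_0,\dots,t_T$. $\Box$

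## C Proof of Lemma 3

No rule applies to the empty instance. Fix an instance $I$ with $n\ge1$ values and any chase sequence for either set.

**Terminology.** A *job* is a null created by $\alpha_1$. An *owner* is a job or a value of $I$. A *request* is a fact $\mathrm{Ask}_\beta(r,t,m,r)$. The null $t'$ that $\alpha_4$ creates for this request is a *tick of $r$* with *parent* $t$ and *label* $(\beta,m)$. Its *depth* is $1$ if its parent is not a tick, and otherwise one more than the depth of its parent.

Inspection of the rules gives the following invariants.

1. The third argument of every Job-fact is an owner. So is the first argument of every Ask-, Next-, Conf-, At-, Good-, Tall- and Up-fact.
2. An Ask-fact outside $I$ is a request or the fact with which a tick was created. Hence at most one Next-fact ends in a given tick, and it records the owner, parent and label of that tick.
3. The second argument of an At-, Good-, Up- or Ask-fact with first argument $r$ is $r$, a tick of $r$, or a value of $I$. The last case occurs only if $r\in dom(I)$.
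4. Each request produces at most one tick. Once $\mathrm{Done}(r)$ holds, no further tick of $r$ is created.

**Rule $\alpha_7$ is never applied to a job.** Let $r$ be a job, and consider a moment at which $\mathrm{Done}(r)$ does not hold. No fact of $I$ mentions $r$, and $\alpha_5$ has not been applied to a request of $r$. By invariants 2 and 3, the ticks of $r$ form a tree with root $r$, and all Next-facts of $r$ are edges of this tree.

Give $r$ depth $0$. By induction on the chase, $\mathrm{Conf}_q(r,s,t)$ implies that $M$ reaches state $q$ with the depths of $s$ and $t$ as counter values. Since $M$ does not halt, the body of $\alpha_7$ has no match for $r$ at this moment. Whenever $\mathrm{Done}(r)$ does hold, $\alpha_7$ is satisfied for $r$.

**Reduction to counting ticks.** It follows that $\alpha_7$ is applied at most $n$ times, at most once for each value of $I$. Let $D$ consist of $dom(I)$ and the nulls that $\alpha_7$ creates in the second argument of Ok. Then $|D|\le2n$.

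By simultaneous induction on the chase, the following all lie in $D$:

- the arguments of Boolean facts;
- the first two arguments of Job-facts;
- the second argument of each Ok-fact whose first argument is an owner;
- the third argument of Good-facts.

Here we use that the Ok-facts created by $\alpha_4$ begin with a tick, so $\alpha_3$ never applies to them.

Consequently there are at most $8n^2$ jobs. By invariants 3 and 4, there are polynomially many ticks of depth $1$. Each application of $\alpha_4$ creates three nulls, each chase step adds a fact, and all arities are at most four. The length of the sequence is therefore polynomial in $n$ and the number of ticks.

**The set $\Sigma^p_M$.** A request whose second argument is a tick comes from $\pi_2$. So every tick has at most one child.

Suppose that there is such a request for a tick $t$ of $r$ of depth $2n$. Then $t$ has an At-fact. By invariant 2, an At-fact of a tick can only come from an At-fact of its parent, through $\pi_3$. Tracing back, we find $m_0,\dots,m_{2n}\in D$ and $w_1,\dots,w_{2n}$ with

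$$\mathrm{Ok}_1(r,w_i,m_{i-1}),\qquad[m_{i-1}\le m_i],\qquad\mathrm{Ok}_0(r,w_i,m_i).$$

As $|D|\le2n$, we have $m_i=m_j$ for some $i<j$. So $\mathrm{Ok}_1(r,w_{i+1},m_j)$ is present. Fewer than $2n$ applications of the full TGD $\pi_4$ turn it into $\mathrm{Ok}_1(r,w_{i+1},m_{i+1})$, and then $\mathrm{Done}(r)$ holds. By invariant 4, this has three consequences.

- A Datalog-first sequence creates no tick of depth $2n+1$.
- In a breadth-first sequence, $\mathrm{Done}(r)$ holds at most $2n$ rounds after the first tick of $r$ of depth $2n+1$ appears. A round increases the maximal depth of the ticks of $r$ by at most one, so all depths are at most $4n+1$.
- In a fair sequence, either all ticks of $r$ have depth at most $2n$, or $\mathrm{Done}(r)$ eventually holds. In both cases $r$ has finitely many ticks.

Hence $\Sigma^p_M$ is polynomial.

**The set $\Sigma^q_M$.** Every tick has at most $2|D|\le4n$ children. It therefore suffices to bound the depth by $O(\log n)$.

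Suppose that $\alpha_4$ is about to create a child of a tick $t$ of $r$ of depth $d$. Then $\mathrm{Done}(r)$ does not hold, so all Next-facts that leave a tick of $r$ lead to its children. Let $t=s_0,s_1,\dots,s_{d-1}$ be the chain of ticks obtained by passing to parents.

The request came from $\mathrm{Up}(r,t,r)$. No fact of $I$ mentions $t$, so this fact was derived from $\mathrm{Up}(r,t,t)$ by repeated use of $\kappa_6$. By invariant 2, the derivation passes through $s_0,\dots,s_{d-1}$, and it continues beyond $s_{d-1}$ because $r$ is not a tick. Hence $\mathrm{Tall}(r,t,s_{d-1},s_{d-1})$ is present.

Call a value $u$ *$0$-full* if $\mathrm{Good}(r,u,w)$ holds for some $w$. Call it *$(i+1)$-full* if, for some $m$, there are $i$-full values $u_0,u_1$ with $\mathrm{Next}_\beta(r,u,m,u_\beta)$ for both $\beta$.

Every fact $\mathrm{Tall}(r,t,s,u)$ requires a possibly empty Next-path from $s$ to $t$. No child of $t$ has such a path, and for $0<i<d$ the only child of $s_i$ that has one is $s_{i-1}$. So $\mathrm{Tall}(r,t,s_0,u)$ can only come from $\kappa_3$, and $\mathrm{Tall}(r,t,s_i,u)$ with $0<i<d$ only from $\kappa_4$ with $s'=s_{i-1}$. By induction, $\mathrm{Tall}(r,t,s_i,u)$ implies that $u$ is $i$-full.

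Thus $s_{d-1}$ is the root of a complete binary tree of ticks with $2^{d-1}$ leaves. Siblings in this tree have labels $(0,m)$ and $(1,m)$ for a common $m$. Each leaf $u$ has a fact $\mathrm{Good}(r,u,w_u)$ with $w_u\in D$.

A Good-fact of a tick with label $(\beta,m)$ can only come from $\kappa_2$. It therefore requires a Good-fact of the parent with the same $w$, and the fact $\mathrm{Ok}_\beta(r,w,m)$. If two leaves had the same $w$, then at their last common ancestor we would obtain both $\mathrm{Ok}_0(r,w,m)$ and $\mathrm{Ok}_1(r,w,m)$. This is $\mathrm{Done}(r)$, a contradiction.

Hence $2^{d-1}\le2n$, and there are $n^{O(\log n)}$ ticks. No assumption on the order of steps was used. $\Box$

## D Proof of Theorem 1 and Its Corollaries

Let $\Sigma_M$ be $\Sigma^p_M$ or $\Sigma^q_M$, according to which family $\mathcal C$ covers. Call $M$ *certified* if $\mathcal C$ has a member $(\Sigma',\mathcal R)$ such that $\mathcal R$ is the schema of $\Sigma_M$ and

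$$\Sigma'\models\Sigma_M,\qquad\Sigma'\not\models\gamma.$$

These are finitely many implication tests. Since $\mathcal C$ is effective, the set of certified machines is recursively enumerable.

If $M$ does not halt, then $\mathcal C$ contains a rewriting of $\Sigma_M$, by Lemma 3. This rewriting implies $\Sigma_M$, and by Lemma 2 it does not imply $\gamma$. So every non-halting machine is certified.

The non-halting machines are not recursively enumerable. Hence some halting machine is certified as well, say by $(\Sigma',\mathcal R)$. By Lemma 2, $\Sigma'\models\Lambda_L$ for some $L\ge3$. By Lemma 1, $(\Sigma',\mathcal R)$ is explosive. This proves Theorem 1.

For Corollary 1, the class in question is effective, by Example 1 or by assumption. It has no explosive member: an exponential guarantee contradicts Definition 4(a), and polynomial data complexity contradicts 4(b) unless P = NP. By Lemmas 1 and 2, no halting machine is certified.

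Using the recursion theorem and the effective simulation of Turing machines by counter machines [19], compute a machine $M$ that halts iff $M$ is certified. Then $M$ neither halts nor is certified. So $\Sigma_M$ has the bound of Lemma 3 and is not covered. This works for either choice of $\Sigma_M$.

For Corollary 2, apply Corollary 1 to the condition "ZFC proves that $\Sigma'$ has an exponential guarantee". It is semi-decidable, and it is sound because the guarantee is an arithmetical statement. $\Box$

## E Proof of Lemma 4

**Function symbols.** It suffices to give finitely many equality-free definite Horn clauses with function symbols, because these can be turned into TGDs. Add a unary relation Obj, with TGDs that put all arguments of $\mathcal R$-facts into it. For each function symbol $f$, including constants, add

$$\mathrm{Obj}(x_1),\dots,\mathrm{Obj}(x_k)\to\exists y\ G_f(x_1,\dots,x_k,y),\mathrm{Obj}(y).$$

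In each clause, replace every non-variable subterm by a variable, put the corresponding $G_f$-atom into the body, and guard all variables by Obj.

A model of the clauses yields a model of these TGDs by taking graphs of functions. Conversely, choosing one witness $y$ for each $f$ and each argument tuple yields a model of the clauses on Obj. Both directions preserve the $\mathcal R$-facts.

**A truth definition.** Encode conjunctive formulas over $\mathcal R$ as terms built from $true$, $and$, $ex$ and $at_R$ for $R\in\mathcal R$. Variables are numerals $0,s(0),\dots$ that refer to positions in a list built from $nil$ and $cons$. The quantifier $ex$ adds a new first entry to the list. Take the following clauses, where each equivalence abbreviates several clauses:

$$
\begin{aligned}
&\mathrm{Get}(0,cons(x,l),x)\\
&\mathrm{Get}(i,l,x)\to\mathrm{Get}(s(i),cons(y,l),x)\\
&\mathrm{Get}(i_1,l,x_1),\dots,\mathrm{Get}(i_k,l,x_k)\to\big(\mathrm{Sat}(at_R(i_1,\dots,i_k),l)\leftrightarrow R(x_1,\dots,x_k)\big)\\
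&\mathrm{Sat}(true,l)\\
&\mathrm{Sat}(and(u,v),l)\leftrightarrow\mathrm{Sat}(u,l)\wedge\mathrm{Sat}(v,l)\\
&\mathrm{Sat}(u,cons(x,l))\to\mathrm{Sat}(ex(u),l)\\
&\mathrm{Sat}(ex(u),l)\to\mathrm{Sat}(u,cons(wit(u,l),l))\\
&\mathrm{Ax}(u,v),\mathrm{Sat}(u,l)\to\mathrm{Sat}(v,l)
\end{aligned}
$$

Every recursively enumerable relation on ground terms is, effectively, defined by the least model of a finite Horn program [1]. Add such a program, over fresh predicates and without $wit$, that defines Ax as the set of codes of pairs (body, quantified head) of members of $\Gamma$. We guard its variables by a predicate for its own ground terms, so that its least model is unchanged when the universe grows.

**Correctness.** In any model of the clauses, induction on a formula $\phi$ shows that Sat holds for the code of $\phi$ and a list of values for its free variables iff these values satisfy $\phi$. By the last clause, the model satisfies $\Gamma$.

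Conversely, let the $\mathcal R$-structure $N$ satisfy $\Gamma$. As universe take all terms over the values of $N$ and the function symbols other than $wit$. Keep the $\mathcal R$-facts of $N$, and interpret Get and the program by their least models. Define $\mathrm{Sat}(u,l)$ by recursion on $u$ with its intended meaning. It is false for an atom with a missing list entry, and for a term whose outermost symbol is not a formula constructor. Let $wit$ choose a witness whenever there is one. All clauses hold, the last one because $N\models\Gamma$.

So the $\mathcal R$-parts of the models of $\Gamma^*$ are exactly the models of $\Gamma$. $\Box$

## F Proof of Theorem 2

Let $\Sigma$ be a set of TGDs with schema $\mathcal R$, and let $d\ge1$. Call an $\mathcal R$-instance $I$ *admissible* if, for every $\mathcal R$-instance $I'$ with $\|I'\|\le\|I\|$, all Datalog-first sequences from $I'$ have length at most $(\|I'\|+2)^d$. This is decidable.

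For admissible $I$, compute a Datalog-first chase result $K_I$, using the same result for isomorphic instances up to renaming. If some instance is inadmissible, the $K_I$ form a finite family $\mathcal K$ up to isomorphism.

Let $\Gamma$ consist of $\Sigma$ and, if some instance is inadmissible, all TGDs over $\mathcal R$ that hold in every member of $\mathcal K$. This set can be enumerated uniformly in $(\Sigma,d)$. Our class consists of all the resulting specifications $(\Gamma^*,\mathcal R)$. We record $(\Sigma,d)$ in the name of an auxiliary symbol, which makes the class decidable.

**Coverage.** If $\Sigma$ is polynomial and $d$ is large, all instances are admissible. Then $\Gamma=\Sigma$, and $\Gamma^*$ is a rewriting of $\Sigma$.

**Effectiveness.** To decide $\Gamma\models tgd(I,J)$, test whether $I$ is admissible. If it is, then $K_I$ is a model of $\Gamma$, whether or not inadmissible instances exist. Since also $\Sigma\subseteq\Gamma$, the implication holds iff $J$ maps to $K_I$ fixing $dom(I)$. If $I$ is inadmissible, compute $\mathcal K$. Its members satisfy $\Sigma$, so $\Gamma$ implies exactly the TGDs that hold in all of them.

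**Bounds.** If all instances are admissible, $K_I$ is a universal plan computable in polynomial time. Otherwise, let $s\ge1$ bound the number of values in the members of $\mathcal K$. Form the direct product $P$ with one factor $K$ for each $K\in\mathcal K$ and each homomorphism $h:I\to K$. The empty product has one value and all facts.

The maps $h$ combine to a homomorphism $\eta:I\to P$. It extends to $J$ iff every $h$ does, that is, iff $\Gamma\models tgd(I,J)$. By the remark after Definition 2, there is a universal plan with at most $\|I\|+s^{|\mathcal K|s^{\|I\|}}$ values.

Finally, a query $q$ is not implied iff $I$ maps to some $K\in\mathcal K$ that falsifies $q$. This condition is in NP. $\Box$

## G Proof of Proposition 1

With the notation of Appendix F, let $\Gamma$ consist of the TGDs $tgd(I,I\cup\hat K_I)$ for all admissible $I$. Take the specifications $(\Gamma^*,\mathcal R\cup\hat{\mathcal R})$ for all $(\Sigma,d)$.

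Let $I$ be an instance over $\mathcal R\cup\hat{\mathcal R}$ whose $\mathcal R$-part $I_0$ is admissible. Choose the new values of $K_{I_0}$ outside $dom(I)$, and put $U=I\cup\hat K_{I_0}$. Then $\Gamma\models tgd(I,U)$. Moreover $U\models\Gamma$, because every homomorphism from an admissible $I'$ to $I_0$ extends to a homomorphism $K_{I'}\to K_{I_0}$. So $U$ is a universal plan.

If all instances are admissible, this computes plans in polynomial time, and (1) gives the stated equivalence. This is the case when $\Sigma$ is polynomial and $d$ is large.

If some instance is inadmissible, then $\Gamma$ is equivalent to finitely many TGDs with bodies over $\mathcal R$ and heads over $\hat{\mathcal R}$. They can be computed from any inadmissible instance, and their chase takes polynomial time.

In either case, we can compute a plan of $I$ uniformly by first testing whether $I_0$ is admissible. So the class is effective. $\Box$
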